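# On the Size of the Conflicts: The Distribution Index of Sparse Random k-CNF Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution index $I_{\mathcal D}$ counts the independent conflicts of a knowledge base that can be handed to different experts. We determine how much parallelism it offers on random clausal bases. Fix $k\ge3$ and consider a random $k$-CNF base with $n$ variables and clause density $\Delta$, where $\Delta$ lies between a large constant and $\exp((\ln n)^{1/3})$. The classical matching argument shows that, with high probability, every inconsistent subset has $\Omega(n\Delta^{-1/(k-2)})$ clauses. We improve this bound by a factor $e^{\Omega(\sqrt{\ln\Delta})}$, which is optimal up to the constant in the exponent. We also show that $I_{\mathcal D}=\Delta^{1/(k-2)}e^{-\Theta(\sqrt{\ln\Delta})}$ with high probability. The main tool is a deterministic consistency criterion for expanding clause sets that may have more clauses than variables.

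## 1 Introduction

Minimal unsatisfiable subsets (MUSes) describe the conflicts of a knowledge base (KB), and many inconsistency measures are built on them (Hunter and Konieczny 2010). Jabbour, Ma, Raddaoui, Saïs and Salhi (2014) proposed to split conflicts into independent parts, so that several experts can repair them at the same time. The largest possible number of parts is the *distribution index* $I_{\mathcal D}$. They proved that it is at most the hitting set measure $\delta_{hs}$. They also proved that it bounds from below every measure satisfying Monotony, MinInc and Independent Decomposability. The framework was developed further in (Jabbour et al. 2015; 2016). For the complexity of inconsistency measures, see (Thimm and Wallner 2019).

The benefit of parallel repair depends on how many parts there are and on how small they can be. In the experiments of Jabbour et al. (2014), the index is at most 2 on seven of the eight real-world instances. Their random instances have larger values, but these are generated directly as families of MUSes of size two or three. In this paper we draw the clauses themselves at random.

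The question then leads to the size of a smallest MUS of a random $k$-CNF formula with about $\Delta n$ clauses. Chvátal and Szemerédi (1988) proved that this size is linear in $n$ for fixed $\Delta$. By Tarsi's lemma, a MUS has more clauses than variables (Aharoni and Linial 1986). A first moment computation then gives the lower bound $\Omega(n\Delta^{-1/(k-2)})$; see (Beame et al. 2002; Ben-Sasson and Galesi 2003) for estimates of this kind. This is the best previous lower bound that we know of. Scott and Sorkin (2010) describe the rare small MUSes at low densities.

The matching argument says nothing about subsets with more clauses than variables. We show that such subsets remain consistent over a further range of sizes, by a factor larger than every power of $\ln\Delta$. Our contributions, for fixed $k\ge3$, are the following.

- We give a deterministic *consistency criterion* (Theorem 3). It tolerates a small proportional excess of clauses over variables, provided that small subsets expand and subsets of logarithmic size are nearly trees.
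- For $\Delta_0\le\Delta\le\exp((\ln n)^{1/3})$, with $\Delta_0$ a large constant, we deduce that with high probability every MUS has at least $n\Delta^{-1/(k-2)}e^{\Omega(\sqrt{\ln\Delta})}$ clauses. This is our main result.
- In the same range, we construct a partial MUS-decomposition that meets this bound up to the constant in the exponent. This determines $I_{\mathcal D}$ and $\delta_{hs}/I_{\mathcal D}$ to the same precision.

Section 2 fixes notation. Section 3 characterizes the index of clausal bases and states the main theorem. Section 4 proves the criterion, and Section 5 treats random bases. Section 6 concludes.

## 2 Preliminaries

Throughout, a KB is a finite set of clauses. A *$k$-clause* has $k$ literals on distinct variables. We write $var(G)$ for the set of variables of a clause or a set of clauses $G$. A value of a variable $y\in var(C)$ *satisfies* $C$ if it makes the literal of $y$ in $C$ true.

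A MUS of $K$ is an inclusion-minimal inconsistent subset. We write $smus(K)$ for the least size of a MUS, and $\delta_{hs}(K)$ for the least size of a set that meets every MUS.

**Definition 1 (Jabbour et al. 2014).** A *partial MUS-decomposition* of $K$ is a family of pairwise disjoint inconsistent subsets $K_1,\dots,K_q$ such that every MUS of their union lies in some $K_i$. The *distribution index* $I_{\mathcal D}(K)$ is the largest such $q$.

The *incidence graph* $\Gamma(G)$ joins each clause of $G$ to its variables. If $G$ consists of $k$-clauses and $\Gamma(G)$ is connected, its cycle rank is
$$cyc(G)=(k-1)|G|-|var(G)|+1 .$$

**Definition 2 (Random base).** The base $K_k(n,\Delta)$ contains each $k$-clause over $n$ given variables independently with probability $\Delta n/\big(2^k\binom nk\big)$.

An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. The integer $k\ge3$ is fixed, and all implicit constants depend only on $k$.

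## 3 Distribution Index of Clausal Bases

For clauses, independence of conflicts has an elementary description.

**Proposition 1.** *For a set $K$ of clauses, $I_{\mathcal D}(K)$ is the largest number of pairwise variable-disjoint MUSes of $K$.*

*Proof.* Take variable-disjoint MUSes. A subset of their union that contains none of them is consistent, because models of its parts can be combined. So they form a partial MUS-decomposition.

Conversely, choose a MUS $M_i$ in each part of a partial MUS-decomposition. For $i\ne j$, the only MUSes of $M_i\cup M_j$ are $M_i$ and $M_j$. Suppose that they share a variable $y$. A MUS has no pure literal, so some $C\in M_i$ contains $y$ and some $D\in M_j$ contains $\neg y$. The set $(M_i\cup M_j)\setminus\{C,D\}$ contains no MUS, so it has a model. This model must falsify both $C$ and $D$, which is impossible. ∎

**Example 1.** The MUSes $\{a,\neg a\}$ and $\{a\vee b,\neg a\vee b,\neg b\}$ share no clause, but they share the variable $a$. Their union contains the further MUS $\{\neg a,a\vee b,\neg b\}$.

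A lower bound on the number of variables of a conflict therefore limits the number of experts. We can now state the main theorem.

**Theorem 2.** *For every $k\ge3$ there are positive constants $c_1,c_2,\Delta_0$ such that, if $\Delta_0\le\Delta=\Delta(n)\le\exp((\ln n)^{1/3})$, then w.h.p. $K=K_k(n,\Delta)$ is inconsistent and*
$$n\Delta^{-\frac1{k-2}}e^{c_1\sqrt{\ln\Delta}}\ \le\ smus(K)\ \le\ n\Delta^{-\frac1{k-2}}e^{c_2\sqrt{\ln\Delta}},$$
$$\Delta^{\frac1{k-2}}e^{-c_2\sqrt{\ln\Delta}}\ \le\ I_{\mathcal D}(K)\ \le\ \Delta^{\frac1{k-2}}e^{-c_1\sqrt{\ln\Delta}}.$$

The proof is given in Section 5. It rests on the criterion of the next section.

## 4 A Consistency Criterion Beyond Matchings

By Hall's theorem, $K$ is consistent if $|var(G)|\ge|G|$ for all $G\subseteq K$. The next theorem lets this inequality fail for large subsets.

**Theorem 3.** *For every $k\ge3$ there are $\eta\in(0,1/2)$ and $L_0$ with the following property. Let $L\ge L_0$ be an integer, let $s\ge e^L$, and let $K$ be a set of at most $s$ $k$-clauses. Suppose that every $G\subseteq K$ satisfies:*

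- **(E1)** $|var(G)|\ge(1-\frac1{2L})|G|$;
- **(E2)** $|var(G)|\ge(1+\frac1L)|G|$, *if* $|G|\le e^{-\eta L}s$;
- **(E3)** $|var(G)|\ge(k-1-L^{-3})|G|$, *if* $|G|\le L^4\ln s$.

*Then $K$ is consistent.*

We use (E1) to give most clauses a variable of their own. We then repair a random assignment by flipping variables. A clause that cannot use a variable of its own obtains one from an online matching, whose limited capacity comes from (E2). Finally, (E3) lets us show that only an $e^{-\Omega(L)}$ fraction of the clauses need this service.

Several ingredients have precedents. The exchange argument in Lemma 4 resembles those used for forest decompositions (Jiang and Yang 2017). Lemma 5 is a variant of online matching in expanders (Feldman, Friedman, and Pippenger 1988; Ben-Sasson and Galesi 2003). Counting witness trees follows Moser and Tardos (2010). The exceptional set $X$ below plays the role of the high-degree variables in (Galanis et al. 2021).

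In this section $K$ satisfies (E1)–(E3) and $L$ is sufficiently large. The constant $\eta$ is fixed in Section 4.3.

### 4.1 Groups and the Initial Assignment

**Definition 3 (Grouping).** A *grouping* partitions $K$ into *singles* and *groups*. A single is one clause, with one of its variables chosen as its *private variable*. A group is a set of clauses with a spanning tree on it. Each tree edge $CD$ is labelled by a variable of $var(C)\cap var(D)$, called a *link* with *ends* $C$ and $D$. All links and private variables are distinct.

Group trees have maximum degree at most $k$. We use the following splitting fact: such a tree with at least $u$ vertices can be cut into subtrees with between $u$ and $ku$ vertices. Indeed, suppose that no edge leaves at least $u$ vertices on both sides. Orient each edge away from a side with fewer than $u$ vertices. A sink then shows that the tree has at most $1+k(u-1)$ vertices.

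**Lemma 4.** *There is a grouping in which every group has between $L$ and $kL$ clauses.*

*Proof.* Groupings exist, since each clause may form a group. Call a group *small* if it has fewer than $L$ clauses, and *light* if it has fewer than $2L$. Call a grouping *optimal* if it minimizes the number of groups and, subject to this, the number of small groups. By the splitting fact, it suffices to find an optimal grouping without small groups.

In an optimal grouping, let $T$ be a light group with a clause $C$ containing a variable $y$ that is not a link of any light group. Then $T$ can *grow*, as follows.

- If $y$ were neither private nor a link, we could give $y$ to $C$ and give every other clause of $T$ its link towards $C$. This would turn $T$ into singles, contradicting optimality.
- If $y$ is private to a single, attach that single to $C$ by the link $y$.
- If $y$ is a link of a group with at least $2L$ clauses, cut that link and use $y$ to attach the smaller side to $C$. The other side has at least $L$ clauses.

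The result is again optimal. In particular, $T$ stays small if it was small. Moreover, $T$ keeps its links and the other light groups are unchanged.

Suppose that small groups occur. A *chain* is a sequence $T_0,\dots,T_j$ of distinct light groups, with $T_0$ small, in which every later group has a link that occurs in an earlier group. Choose an optimal grouping and a chain with $(|T_0|,\dots,|T_j|,0,0,\dots)$ lexicographically largest.

The union $G$ of the chain has $|G|-(j+1)<(1-\frac1{2L})|G|$ links. By (E1), some $T_i$ contains another variable. This variable is not a link of any light group, since otherwise the chain could be extended. Let $T_i$ grow. If it stays light, as it must when $i=0$, then $T_0,\dots,T_i$ is a larger chain. Otherwise, an earlier group containing a link of $T_i$ can now grow, and we repeat the argument with that group. The index decreases, so we reach a contradiction. ∎

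Fix such a grouping. Let $J$ be an absolute constant, to be chosen in Lemma 6, and put $\ell=L/(3k^2J)$. The splitting fact with $u=\lfloor L/(kJ)\rfloor$ gives $J$ disjoint subtrees in each group, each with at least $u$ clauses. We call them *blocks*.

In each block fix a *centre*, that is, a clause whose removal leaves branches of at most half the size of the block. At least two of these branches have at least $(u/2-1)/(k-1)\ge\ell$ clauses.

We now make independent random choices. Each group chooses one of its $J$ blocks uniformly, and this choice is its *state*. Each variable tosses a *coin* that shows heads with probability $0.1$.

The centre of the chosen block is the *root* of the group, and the links inside that block are *zone variables*. Every other clause of the group *owns* its link towards the root. A single owns its private variable. Thus the roots are exactly the clauses that own nothing.

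**Definition 4 (Initial assignment).** The assignment $\sigma$ is defined as follows.

- A zone variable takes the value that satisfies its end nearer to the root.
- Any other owned variable satisfies its owner iff its coin shows heads.
- An unowned variable is true iff its coin shows heads.

### 4.2 The Repair Procedure

Let $X$ be a set of variables and $r\ge1$ an integer such that
$$L(|X|+kr)\le N:=\tfrac12e^{-\eta L}s. \tag{1}$$
Both will be chosen without reference to states and coins.

**Lemma 5 (Online matching).** *There are a set $Y_0\subseteq K$ and an injection $g_0$ from $Y_0$ to variables with the following property. Any sequence of at most $r$ distinct clauses $C$ can be assigned distinct variables $g(C)\in var(C)$, one at a time, so that $g(C)=g_0(C)$ for $C\in Y_0$, and $g(C)\notin X\cup var(Y_0)$ for $C\notin Y_0$.*

*Proof.* Let $C_1,C_2,\dots$ be the sequence. Put $X_0=X$, $X_i=X_{i-1}\cup var(C_i)$ and $Y_{-1}=\emptyset$. Let $Y_i\supseteq Y_{i-1}$ be a largest set of at most $2N$ clauses with $|var(Y_i)\setminus X_i|\le|Y_i|$. By (E2) and (1), $|Y_i|\le L|X_i|\le N$.

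Put $U_i=X_i\cup var(Y_i)$. By maximality, every nonempty set $G$ of at most $N$ clauses outside $Y_i$ has more than $|G|$ variables outside $U_i$. Hence $C_i\in Y_i$, and Hall's theorem matches $Y_{i+1}\setminus Y_i$ into $U_{i+1}\setminus U_i$. By (E2), there is also a matching $g_0$ of $Y_0$ into $U_0$. The union of these matchings is $g$. ∎

The procedure starts from $\sigma$. While some clause is false, the first false clause $C$ in a fixed order *acts*:

1. If $C$ owns a variable that has not been claimed, it flips that variable. We say that $C$ *pulls* it.
2. Otherwise $C$ *claims* the variable $g(C)$ and flips it.

A claimed variable is never flipped again, and a pulled variable is flipped again only when it is claimed. So each clause pulls at most once and claims at most once. Two facts hold at every moment.

**(F1)** *Suppose that $C$ has acted, $y\in var(C)$ is unclaimed, and $\sigma(y)$ satisfies $C$. Then $y$ has been pulled, and it has opposite signs in $C$ and in its owner.* Indeed, $y$ was flipped before $C$ acted, and the owner was false just before this flip.

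**(F2)** *If $C$ has claimed $y$, then $C$ does not own $y$. If moreover $y$ has an owner $D$ that has acted, then $y$ has opposite signs in $C$ and $D$.* The first statement holds because an owner claims only after its own variable has been claimed. For the second, if $D$ acted before the claim, then it pulled $y$, and $C$ flipped $y$ back. If $D$ acted afterwards, it was false while $y$ satisfied $C$.

A clause that claims is either a root or the owner of a variable claimed earlier. So the claims form disjoint maximal paths
$$C_0,\ y_1,\ C_1,\ \dots,\ C_{j-1},\ y_j$$
in $\Gamma(K)$, where $C_0$ is a root, $y_{i+1}=g(C_i)$, and $C_i$ owns $y_i$ for $i\ge1$. Append the owner of $y_j$ if it exists and has acted. The resulting paths are still vertex-disjoint, and we call them *spines*.

**Definition 5 (Cluster).** Let $y$ be a variable that has been flipped at least once. If $y$ is claimed, let $S(y)$ be the set of clauses on its spine. Otherwise, let $S(y)$ consist of its owner. A variable $y'$ of a clause $C$ that has acted is *relevant* for $C$ if it is claimed or if $\sigma(y')$ satisfies $C$. The *cluster* of $y$ is the least set $W\supseteq S(y)$ that contains $S(y')$ whenever $y'$ is relevant for a clause of $W$.

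By (F1), relevant variables have been flipped, so this is well defined.

Put $R=L^2\ln s$. We *abort* the procedure as soon as $r$ claims have been made or some cluster has more than $R$ clauses. A run that is not aborted ends with a model of $K$.

When $C$ acts, let $Z$ consist of $C$ and the previous clusters of its previously flipped variables. Every set $S(y)$ that is created or changed by this action lies in $Z$. So does $S(y)$ for every $y$ that is relevant for $C$ or becomes relevant for another clause. Hence each new cluster lies in the union of $Z$ and its previous version, if any. When the procedure stops, every cluster $W$ therefore satisfies
$$|W|\le(k+1)R+1. \tag{2}$$

### 4.3 Patterns and Their Weights

We describe clusters by labelled trees that *declare* some states and coins. These trees are formal objects, independent of the random choices. Their labels may repeat and their declarations may conflict.

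**Definition 6 (Pattern).** A *pattern* is a finite tree with a top node, labelled alternately by clauses and variables, that obeys these rules.

1. The top is either a variable node with a child, or a clause that declares the state in which it is a root. In the second case the pattern is a *piece*.
2. A clause node has one child for each of its variables other than the label of its parent. Each child is a *mark*, a *plain node* or a *claim node*. A mark is a leaf and declares nothing.
3. If a variable node $y$ is not a mark and $y$ is a link, the node carries a state of the group of $y$. It inherits the state of its parent if the parent is an end of $y$. Otherwise it declares a state. The owner of $y$, and whether $y$ is a zone variable, are understood in this state.
4. A variable node has at most one child. This child is its owner and inherits its state, if any. If the node has both a parent and a child, the variable has opposite signs in them.
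5. A plain node $y$ declares the coin of $y$, unless $y$ is a zone variable. So it determines a value $\sigma(y)$. It has a child iff this value satisfies its parent.
6. A piece has at least one claim node, and its claim nodes are the variable nodes of one downward path from the top. Other patterns have no claim nodes.

For parameters $z$ and $\zeta$, the *weight* of a pattern $\pi$, or of a subtree, is
$$w_{z,\zeta}(\pi)=z^{\#\text{clause nodes}}\ \zeta^{\#\text{marks}}\prod_{\text{declarations}}\Pr[\text{declared outcome}].$$

A *slot* consists of a clause $C$, a state of its group if it has one, and a variable $y\in var(C)$ that $C$ does not own in this state. Consider the subtrees that the rules allow at the child $y$ of $C$. Let $P$ be the total weight of those that start with a mark or a plain node. Let $Q$ be the total weight of those that start with a claim node. Put $p_0=0.91$.

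**Lemma 6.** *There are absolute constants $J$, $Q_0$, $z_0\in(1,1/p_0)$ and $\zeta_0\in(0,1)$ such that, for the weight $w_0=w_{z_0,\zeta_0}$, every slot has $P\le p_0$ and $Q\le Q_0$.*

*Proof.* Let $H(u)=u\ln(1/u)$ and $f(p)=p\ln(p_0/p)=p_0H(p/p_0)$. Both functions are concave. Let $x=p_0^2u$ with $0<u\le1$. Then
$$(0.1+0.9x)/p_0=0.819\,u+0.181\,u_0,\qquad u_0=0.6071\ldots,$$
and $H(u_0)>0.3$. Using concavity and $H\le1/e$, we obtain
$$f(0.1+0.9x)\ge p_0\big(0.819H(u)+0.0543\big)\ge p_0^2H(u)+0.018=x\ln(p_0^2/x)+0.018 .$$
By uniform continuity, we can choose $z_0\in(1,1/p_0)$ close to 1 and $\theta=\zeta_0+1/J$ small so that $0.9+\theta<p_0$ and, for all $x\in(0,p_0^2]$,
$$0.1+0.9z_0x+\theta<p_0,\qquad f(0.1+0.9z_0x+\theta)\ge z_0x\ln(p_0^2/x)+0.01 .$$
Put $Q_0=\max\{200,\,1/f(0.9+\theta)\}$ and
$$\mathcal R=\{(P,Q): P\le p\text{ and }Q\le Q_0f(p)\text{ for some }p\in(0,p_0]\}.$$
The set $\mathcal R$ is convex and downward closed. It contains the points
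$$(0.9+\theta,\ 1)\quad\text{and}\quad\big(0.1+0.9z_0x+\theta,\ \ 2+z_0Q_0\,x\ln(p_0^2/x)\big),\quad 0<x\le p_0^2. \tag{3}$$

We show that $(P,Q)\in\mathcal R$ for all slots, by induction on a bound for the height of the subtrees. The induction starts from $(0,0)$.

Fix the state carried by $y$, if any. Let $P'$ and $Q'$ be the totals for a plain node and a claim node in this state, without the factor $1/J$ of a declaration. Call the state *exceptional* if it is declared at $y$ and makes $y$ a zone variable. Since the blocks are disjoint, at most one state is exceptional. If $y$ is a zone variable in an inherited state, then $\sigma(y)$ satisfies the parent $C$.

Suppose first that $y$ has no owner in which its sign is opposite to that in $C$. Then the node is a leaf. So $Q'=1$, and $P'\le0.9$ unless the state is exceptional.

Suppose now that it has such an owner. Let $p_1,\dots,p_{k-1}$ witness the induction hypothesis for the slots of the owner, and put $x=\prod_ip_i\le p_0^2$. Unless the state is exceptional,
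$$P'\le\max\{0.1+0.9z_0x,\ z_0x\}=0.1+0.9z_0x .$$
A claim node is a leaf, or its child has no claim child, or its child has exactly one. Since $k-1\ge2$, this gives
$$Q'\le1+z_0x+z_0Q_0\,x\sum_i\ln(p_0/p_i)\le2+z_0Q_0\,x\ln(p_0^2/x).$$

In both cases an exceptional state has $P'\le1$, so it contributes at most $1/J$ to $P$. The mark contributes $\zeta_0$. Thus $(P,Q)$ is dominated by a convex combination of the points (3), and it lies in $\mathcal R$. Since $f\le1$, the lemma follows. ∎

Consequently, the patterns with a given top have total $w_0$-weight $O(1)$, and all patterns together have total $w_0$-weight $O(s)$. We now fix the remaining parameters:
$$z=z_0^{1/3},\qquad \eta=\frac{\ln z}{24k^2J},\qquad \zeta=\zeta_0z^{-\ell/2}=\zeta_0e^{-4\eta L},\qquad w=w_{z,\zeta}.$$

Call a piece *costly* if it has at least $\ell$ clause nodes or at least two marks. Write $|\pi|$ for the number of clause nodes of $\pi$. A costly piece satisfies
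$$|\pi|\,w(\pi)\le|\pi|z^{-|\pi|}z^{-\ell}w_0(\pi)=O(\zeta^2)\,w_0(\pi), \tag{4}$$
and therefore
$$\sum_{\pi\text{ costly}}|\pi|\,w(\pi)=O(\zeta^2s). \tag{5}$$

Let $X$ be the set of variables $y$ such that the costly pieces with a claim node labelled $y$ have total $w$-weight greater than $\zeta/(2J)$. A piece has at most $|\pi|$ claim nodes, so (5) gives $|X|=O(\zeta s)$. Put $r=\lceil e^{-2\eta L}s\rceil$. Since $s\ge e^L$, condition (1) holds for large $L$. This fixes $Y_0$ and $g_0$.

**Definition 7 (Admissible piece).** A piece is *admissible* if it is costly and satisfies the following condition. Whenever a claim node has its label in $X$, that node and every claim node above it is labelled by the $g_0$-image of its parent.

**Lemma 7.** *For every variable $y$, the admissible pieces with a claim node labelled $y$ have total $w$-weight at most $\zeta/(2J)$.*

*Proof.* For $y\notin X$ this holds by definition. Let $y\in X$, and suppose that the claim node has $j$ clause nodes above it. Read this path upwards.

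The parent of each claim node is determined, because $g_0$ is injective. The parent of each clause node is determined by the state that the clause carries, if any. This state is either shared by inheritance with the clause just read, or is a new choice among $J$ possibilities. Different new choices correspond to different declarations on the path, each of weight $1/J$. So the products of these declaration weights, summed over all possible paths, total at most 1.

Each of the $j$ clauses has at least one child off the path. By Lemma 6, it contributes at most $z_0p_0$ together with its side subtrees. The subtree at $y$ contributes at most $Q_0$. The total $w_0$-weight is thus at most $Q_0\sum_j(z_0p_0)^j=O(1)$. By (4), the total $w$-weight is $O(\zeta^2)$, which is at most $\zeta/(2J)$ for large $L$. ∎

That is, every variable is protected against claims, however often it occurs in $K$.

### 4.4 Certificates for Clusters

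**Definition 8 (Certificate).** A *certificate* is a finite object built from a top pattern as follows. Each mark is either left *open* or *expanded*. To expand a mark labelled $y$, attach an admissible piece that has a claim node labelled $y$, and treat the marks of that piece in the same way.

Suppose that a certificate has in total $c$ clause nodes, $m_0$ open marks and $m_1$ expanded marks. Its *value* is
$$v=z^c\,(\zeta/2)^{m_0}J^{m_1}\prod_{\text{declarations}}\Pr[\text{declared outcome}].$$
By Lemma 7 and induction on the nesting depth, the options at any mark have total value at most $\zeta/2+J\cdot\zeta/(2J)=\zeta$. Hence
$$\sum_{\text{certificates with top pattern }\pi}v\ \le\ w(\pi). \tag{6}$$

A certificate is *true* if all its declarations agree with the random choices. It is *unlikely* if
$$\Pr[\text{it is true}]\le(2J/\zeta)\,z^{-c/2}\,v .$$
Being unlikely does not depend on the random choices.

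**Lemma 8.** *When the procedure stops, the cluster $W$ of any flipped variable $y$ has a true and unlikely certificate with $|W|$ clause nodes. If $y$ is claimed, the top pattern is a costly piece whose top is the root on the spine of $y$.*

*Proof.* *Construction.* We grow a spanning tree of $\Gamma(W)$. If $y$ is claimed, start with its spine. Otherwise, start with $y$ as the top and its owner as the child. Every spine that we add begins a piece, directed away from its root, with its variables as claim nodes.

While a clause $C$ of the tree has a relevant variable $y'$ outside the tree, add the edge $Cy'$ and proceed as follows.

- If $y'$ is claimed, add its whole spine. Record $Cy'$ as an expanded mark below $C$.
- Otherwise, add $y'$ as a plain child of $C$, and add its owner below it.

The added vertices are new. Indeed, the vertices of a spine enter only together, and the owner of an unclaimed variable lies on no spine and enters only with that variable.

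At the end of this phase, the clauses of the tree are exactly those of $W$. Add each remaining variable of $W$ as a plain leaf below one clause that contains it. Record every unused edge of $\Gamma(W)$ as an open mark. Let all declarations be the actual outcomes.

By (F1) and (F2), we obtain patterns. Each variable labels exactly one node that is not a mark, and $m_0=cyc(W)$.

*The pieces are admissible.* If $C$ claims a variable of $X\cup var(Y_0)$, then Lemma 5 shows that $C\in Y_0$ and that the variable is $g_0(C)$. The variable owned by $C$, if any, is then in $var(Y_0)$. Continuing up the spine gives the condition of Definition 7.

To see that a piece is costly, consider the chosen block whose centre is its top. Let $C$ be a clause of this block that lies in the piece. Let $y'$ link $C$ to a clause $D$ of the block farther from the root. Then $\sigma(y')$ satisfies $C$.

If the child $y'$ of $C$ is plain, it has $D$ as its child. If it is a claim node, then $D$ had pulled $y'$ before the claim, so $D$ is on the spine. Thus either this child is a mark or $D$ lies in the piece. It follows that each of the two large branches of the block either lies entirely in the piece or supplies a mark. So the piece has at least $\ell$ clause nodes or at least two marks.

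*The certificate is unlikely.* Put $c=|W|$. Suppose that there are $d$ state declarations, concerning $h$ distinct groups. Let $W^+$ be the union of $W$ and these groups. Each of them has a link in $var(W)$. Hence $\Gamma(W^+)$ is connected, $h\le kc$ and $|W^+|\le2k^2Lc$. By (2), we may apply (E3), which gives
$$m_0\le\mu:=cyc(W^+)\le1+2k^2c/L^2 .$$

Inside $\Gamma(W^+)$, let $A$ be the forest formed by the $m_1+1$ patterns without their marks. Let $B$ be the forest formed by the $h$ group trees, with each edge subdivided by its link. By rules 1, 3 and 4, the nodes that declare states are exactly the topmost nodes of the components of $A\cap B$. So $A\cap B$ has $d$ components.

The number of vertices minus the number of edges of $A\cup B$ is therefore $(m_1+1)+h-d$. This number is at least $1-\mu$, because $A\cup B$ is a subgraph of $\Gamma(W^+)$. Hence $d-h\le m_1+\mu$.

No coin is declared twice. It follows that
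$$\Pr[\text{true}]=J^{d-h}\prod\Pr[\text{declared outcome}]\le v\,z^{-c}J^{\mu}(2/\zeta)^{m_0}\le v\,z^{-c}(2J/\zeta)^{\mu}.$$
Since $\ln(2J/\zeta)=O(L)$, we have $(2J/\zeta)^{\mu-1}\le e^{O(c/L)}\le z^{c/2}$ for large $L$. ∎

*Proof of Theorem 3.* We bound the two reasons for aborting. By Lemma 8, (6) and $w\le w_0$, the probability that the procedure stops with a cluster larger than $R=L^2\ln s$ is at most
$$(2J/\zeta)\,z^{-R/2}\cdot O(s)<1/3 .$$

Next, a spine has at most as many claims as the cluster of its variables has clauses. Different spines have different roots, and hence different certificates. By Lemma 8, (6) and (5), the expected number of claims when the procedure stops is at most
$$(2J/\zeta)\,\max_c\big(cz^{-c/2}\big)\sum_{\pi\text{ costly}}w(\pi)=O(\zeta s).$$
By Markov's inequality, $r$ claims are made with probability $O(\zeta s/r)=O(e^{-2\eta L})<1/3$.

So some run is not aborted, and it produces a model of $K$. ∎

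## 5 Conflicts in Random Bases

In this section $K=K_k(n,\Delta)$, with $\Delta$ as in Theorem 2. We write
$$a=\frac1{k-2},\qquad t=\sqrt{\ln\Delta},\qquad N_0=n\Delta^{-a}.$$
By the choice of $\Delta_0$, we may assume that $t$ is large. Also $t\le(\ln n)^{1/6}$ and $N_0=n^{1-o(1)}$.

### 5.1 Every Conflict Is Large

**Proposition 9.** *There is $b=b(k)>0$ such that w.h.p. every inconsistent subset of $K$ has more than $s=N_0e^{bt}$ clauses and at least $s/3$ variables.*

*Proof.* Let $0<\rho<k-1$, and let $c$ be a positive integer with $x=\rho c/n\le1$. There are at most $(e/x)^{\rho c}$ sets of $\lfloor\rho c\rfloor$ variables. Each contains at most $\Delta nx^k$ clauses in expectation. So the probability that some $c$ clauses have at most $\rho c$ variables is at most
$$(e/x)^{\rho c}\,(e\Delta nx^k/c)^c\le\beta^c,\qquad\text{where }\beta=(ek)^k\,\Delta\,(c/n)^{k-1-\rho}.$$

Take $\eta$ from Theorem 3. Put $L=\lceil4t/\eta\rceil\le5t/\eta$ and $b=a\eta/(10k)$. We estimate $\beta$ in three cases.

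- For $\rho=1-\frac1{2L}$ and $c\le s$,
$$\ln\beta\le O(1)+(k-1)bt-\frac{at^2}{2L}\le O(1)-bt .$$
- For $\rho=1+\frac1L$ and $c\le e^{-\eta L}s$, we have $c\le N_0e^{-3t}$, so
$$\ln\beta\le O(1)+\frac{at^2}L-\frac{3t}2\le O(1)-t .$$
- For any $\rho\le k-1-L^{-3}$ and $c\le\sqrt n$,
$$\ln\beta\le O(1)+t^2-\frac{\ln n}{2L^3},$$
and this bound tends to $-\infty$ as $n\to\infty$.

Thus $\beta\le1/2$ in the first two ranges, and $\beta=o(1)$ uniformly for $c\le\sqrt n$. Moreover, $L^4\ln s\le\sqrt n$ and $s\ge e^L$ for large $n$. Summing over $c$, we see that w.h.p. every subset of $K$ with at most $s$ clauses satisfies (E1)–(E3). By Theorem 3, all these subsets are consistent.

Finally, (E1) applied to $\lfloor s\rfloor$ clauses of an inconsistent subset gives at least $s/3$ variables. ∎

### 5.2 A Matching Partial MUS-decomposition

We now show that Proposition 9 cannot be improved beyond the value of $b$. The starting idea appears in the analysis of backtracking by Beame et al. (2002): assigning a large multiple of $N_0$ variables leaves many 2-clauses. We select a small set of implication paths that works for all such assignments at once, and we do so on many disjoint sets of variables.

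**Proposition 10.** *W.h.p. $K$ contains $q=\lfloor\Delta^ae^{-(k+6)t}\rfloor$ pairwise variable-disjoint inconsistent subsets, each with at most $N_0e^{(k+5)t}$ clauses.*

*Proof.* Put
$$h=\lceil t\rceil,\qquad N=\lceil N_0e^{4t}\rceil,\qquad\omega=(k-2)(h+1)+2,\qquad m=2^\omega N .$$
For large $t$ we have $2^\omega\le e^{kt}$ and $N+(h+1)m\le N_0e^{(k+5)t}$. In particular, $q(N+hm)\le n/2$.

Fix disjoint *anchor sets* $A_1,\dots,A_q$ of $N$ variables each. We proceed in $q$ stages. Stage $i$ uses $A_i$ and $hm$ further variables. It examines only clauses that meet $A_i$ and no other anchor set, so these clauses are independent of the earlier stages.

At stage $i$, choose disjoint layers $V_1,\dots,V_h$, each of $\lfloor n/(2h)\rfloor$ unused variables outside the anchor sets. A *thread* is a set of clauses of $K$ of the form
$$B_0\vee y_1,\quad\neg y_1\vee B_1\vee y_2,\quad\dots,\quad\neg y_{h-1}\vee B_{h-1}\vee y_h,\quad\neg y_h\vee B_h ,$$
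where $y_j\in V_j$ and each $B_j$ is a disjunction of literals over $A_i$. A thread entails $B_0\vee\dots\vee B_h$, which has $\omega$ literal occurrences.

The *shape* of such a clause is obtained by erasing the signs of its anchor literals. We first expose only which shapes occur in $K$. There is $\lambda=\Theta(e^{4(k-2)t})$ such that the following independent events have the stated probabilities.

- Two given variables in consecutive layers are joined by a middle clause with probability at least $1-e^{-\lambda/n}$.
- A given variable of $V_1$ has an initial clause with probability at least $1-e^{-\lambda N/n}$. The same holds for final clauses in $V_h$.

Put $d=\lambda/(12h)$. For large $t$ we have $d\ge e^t$ and $\lambda N\le n$.

Fix a set $Z$ of $hm$ layer variables. Each layer has at least $n/(3h)$ variables outside $Z$. Let $n_j$ count the variables of $V_j$ reached by initial parts of threads that avoid $Z$, and put $n_0=N$. Given the earlier layers, $n_j$ dominates a binomial variable with mean at least $\min\{\lambda n_{j-1},n\}/(6h)$. By Chernoff's bound and induction,
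$$n_j\ge\min\{d^jN,\ n/(12h)\}\qquad(1\le j\le h),$$
except with probability at most $he^{-dN/4}$.

Since $d^h\ge\Delta\ge n/N$, this gives $n_h\ge n/(12h)$. The probability that none of these variables has a final clause is at most $e^{-dN}$.

There are at most $(en/(hm))^{hm}\le\exp(ht^2e^{kt}N)$ choices of $Z$. On the other hand, $d=\Omega(e^{(k+1)t}/h)$, because $4(k-2)\ge k+1$. So, except with probability at most $e^{-N}$, every such $Z$ is avoided by a thread. Looking only at shapes, we can then choose $m$ threads greedily, with pairwise disjoint layer variables.

For each chosen shape, take a uniformly random clause of $K$ with that shape. By symmetry, all anchor signs are independent and uniform. A fixed assignment to $A_i$ therefore falsifies the disjunction entailed by each thread independently with probability $2^{-\omega}$. The union of the threads is thus consistent with probability at most
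$$2^N(1-2^{-\omega})^m\le(2/e)^N .$$
Since $q=n^{o(1)}$ and $N=n^{1-o(1)}$, all stages succeed w.h.p. ∎

*Proof of Theorem 2.* Propositions 9 and 10 give the bounds on $smus(K)$. Together with Proposition 1, they also give
$$q\le I_{\mathcal D}(K)\le3n/s=3\Delta^ae^{-bt}.$$
For large $\Delta_0$ we may take $c_1=b/2$ and $c_2=k+7$. ∎

### 5.3 Comparison with Hitting Sets

We can now measure the slack in the inequality $I_{\mathcal D}\le\delta_{hs}$ of Jabbour et al. (2014).

**Corollary 11.** *Under the assumptions of Theorem 2, with $\Delta_0$ large enough, w.h.p.*
$$\frac{\delta_{hs}(K)}{I_{\mathcal D}(K)}=n\,\Delta^{\frac{k-3}{k-2}}\,e^{\Theta(\sqrt{\ln\Delta})}.$$

*Proof.* The value $\delta_{hs}(K)$ is the least number of clauses falsified by an assignment. For a fixed assignment, this number is binomial with mean $2^{-k}\Delta n$. Chernoff's bound and a union bound over the $2^n$ assignments give $\delta_{hs}(K)=\Theta(\Delta n)$ w.h.p. The claim follows from Theorem 2. ∎

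For $k=3$ the ratio is $n\,e^{\Theta(\sqrt{\ln\Delta})}$, so the new factor accounts for its whole dependence on the density.

## 6 Conclusion

We determined the size of a smallest conflict and the distribution index of random $k$-CNF bases, up to the constant in a factor $e^{\Theta(\sqrt{\ln\Delta})}$, for fixed $k\ge3$ and $\Delta_0\le\Delta\le\exp((\ln n)^{1/3})$. At a fixed large density, every partial MUS-decomposition has a bounded number of parts, and each expert receives linearly many clauses. Both limits are more severe than the matching argument predicts, by a factor that grows with the density.

Two questions remain. The constants $c_1$ and $c_2$ are far apart. Our lower bound also relies on the local sparsity condition (E3), and we have not proved it for densities polynomial in $n$.
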